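# Random Relaxation Accelerates the Self-Adaptive CQ Algorithm for Linear Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive CQ algorithm when the split feasibility problem is a consistent linear equation. We prove that the algorithm accelerates, without inertia or conjugate directions, if its relaxation parameters are drawn independently and uniformly from $(0,2)$. With probability at least $1-1/N$, the best residual among the first $N$ iterates is $O(\Lambda^5/N)$. Here $\Lambda=\log(N/\omega_N)$, and $\omega_N$ is the share of the initial residual near the top of its spectrum. If the normal operator has finite condition number $\kappa$, relative error $\varepsilon$ is reached with high probability once $N$ is of order $\sqrt\kappa\,\Lambda^4\log(1/\varepsilon)$. The constants do not depend on the dimension or the spectrum. The same bound holds for the randomly relaxed steepest descent method of Raydan and Svaiter on quadratics.

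## 1. Introduction

Fix a bounded linear operator $\mathcal F:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, and nonempty closed convex sets $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$. The *split feasibility problem* of Censor and Elfving [5] asks for a point of
$$\Omega=\mathcal C\cap\mathcal F^{-1}(\mathcal Q).\tag{1.1}$$

*Key words and phrases:* split feasibility problem; self-adaptive step size; random relaxation; acceleration.
*2020 Mathematics Subject Classification:* 47J25, 65F10, 65K10, 60J05.

Byrne's CQ algorithm [4], with the step size of López et al. [12], reads
$$x^{k+1}=P_{\mathcal C}(x^k-\gamma_k\mathcal F^*r^k),\quad r^k=(I-P_{\mathcal Q})\mathcal Fx^k,\quad \gamma_k=\rho_k\frac{\|r^k\|^2}{\|\mathcal F^*r^k\|^2},\tag{1.2}$$
where $\rho_k\in(0,2)$. It does not use $\|\mathcal F\|$. Hung [10] adds alternated inertia and a conjugate-gradient-type direction in order to speed it up, and studies strong convergence without giving a rate. We ask whether the step size can supply the acceleration by itself.

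We treat the case in which $\mathcal C=\mathcal H_1$ and $\mathcal Q$ is affine. The standard analysis gives a best residual of order $N^{-1/2}$. It also gives $O(\kappa\log(1/\varepsilon))$ iterations when $\mathcal F^*\mathcal F$ has condition number $\kappa$. For $\rho_k\equiv1$ the residuals follow the recursion of steepest descent, whose slow zigzag was explained by Akaike [1]; see also [15].

In 2002, Raydan and Svaiter [17] multiplied the steepest descent step by a uniform random factor in $(0,2)$. They proved convergence and observed a large gain in experiments. The irregular behavior of such methods was studied further in [6, 7]. For Polyak's step, He et al. [9] showed that the unaccelerated bounds are tight, although the worst orbits are numerically unstable. To our knowledge, no accelerated rate has been proved for the method of [17].

Gradient steps can be accelerated by schedules designed for the purpose. Arcsine-type schedules use bounds or estimates of the spectrum [2, 11, 16], and schedules for unknown smoothness constants are developed in [18]. Our subject is the unmodified iteration (1.2), which keeps no history and estimates nothing.

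Let the $\rho_k$ be independent and uniform on $(0,2)$, and let $x^*=P_\Omega x^0$. We prove the following with an absolute constant $C$.

- With probability at least $1-1/N$,
$$\min_{k\le N}\|r^k\|\le C\Lambda^5\|\mathcal F\|\,\|x^0-x^*\|/N.$$
- If $\kappa<\infty$ and $N\ge C\sqrt\kappa\,\Lambda^4\log(1/\varepsilon)$, then $\|x^N-x^*\|\le\varepsilon\|x^0-x^*\|$ with probability at least $1-\varepsilon-1/N$.

Here $\Lambda=\log(N/\omega_N)$, with $\omega_N$ defined in (3.1). If the initial error has a uniformly random direction in $\mathbb R^d$, then $\Lambda=O(\log(Nd))$ with high probability. Up to the powers of $\Lambda$, these are the worst-case rates of the conjugate gradient method.

The proof follows the spectral measure of the residual. We show that this measure separates into a narrow peak at the top of the spectrum and a part near zero. A random step then occasionally removes the peak, and the self-adaptive rule responds with a very long step.

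Section 2 collects elementary estimates. Section 3 proves the main theorem. Section 4 gives an application and two examples, and Section 5 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. For $\rho$ uniform on $(0,2)$ and $x\ge0$, put
$$\phi(x)=\mathbb E\log|1-\rho x|=\Big(1-\frac1{2x}\Big)\log|2x-1|-1,\tag{2.1}$$
with $\phi(0)=0$ and $\phi(1/2)=-1$.

**Lemma 2.1.**

(i) *The function $\phi$ is continuous, is uniformly continuous as a function of $\log x$, and satisfies $-2\le\phi(x)\le\log(1+x)$. On $[0,2]$ we have $-Cx\le\phi(x)\le-cx$.*

(ii) *We have $x\phi'(x)\ge1/3$ for $x\ge0.7$, and $\phi<-1=\phi(1)$ on $(1/2,1)$. Hence $\phi$ changes sign once, at a point $x_0>2$, and $\phi(t/m)<\phi(1/m)$ for $1/2<t<1$ and $0<m\le1$.*

(iii) *The variable $Z=\log|1-\rho x|-\phi(x)$ satisfies $\mathbb E Z^2e^{|Z|/4}\le C\min(1,x)^2$.*

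*Proof.* Parts (i) and (ii) follow from (2.1) and $x\phi'(x)=1+\log|2x-1|/(2x)$. In (iii), $|Z|\le Cx$ if $x\le1/4$. Otherwise $Z$ is the centered version of $\log|\rho-1/x|$, whose exponential moments of order $\pm1/2$ are uniformly bounded. ■

For $u>0$ and $d\in\mathbb R$, let
$$J(u,d)=\int_0^u\log|1-d/x^2|\,dx,\qquad j_0=\int_0^\infty\log_+(x^{-2}-1)\,dx,$$
where $\log_+s=\log\max(s,1)$. Direct integration gives $j_0=2\log(1+\sqrt2)<1.77$.

**Lemma 2.2.**

(i) *We have $J\ge0$, and $J(u,d)\le j_0d/u$ for $d\ge0$.*

(ii) *If $z,z'\in\mathbb C$ and $|z-z'|\le\delta$, the averages of $\log|x-z|$ and $\log|x-z'|$ over a real interval of length $T$ differ by at most $C(\delta/T)^{3/4}$.*

(iii) *For $0\le y\le1$, $\ \int_0^\infty\log|1-y(1+z^{-2})|\,\frac{dz}{1+z^2}=0$.*

*Proof.* (i) The case $d\le0$ is clear. By scaling, take $d=1$. The integrand is first positive and then negative, and its integral over $(0,\infty)$ is zero. Thus $0\le J(u,1)\le j_0$, which settles $u\le1$. For $u\ge1$,
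$$uJ(u,1)=\sum_{n\ge1}\frac{u^{2-2n}}{n(2n-1)}\le2\log2<j_0.$$

(ii) The two logarithms differ by at most $\log(1+\delta/|x-z|)+\log(1+\delta/|x-z'|)$. Now use $\log(1+s)\le Cs^{3/4}$.

(iii) With $z=\tan\vartheta$, this is the classical fact that $\int_0^{\pi/2}\log|\sin^2\vartheta-y|\,d\vartheta$ is constant for $y\in[0,1]$. ■

We shall use three standard tools.

- **Grids.** By Markov's polynomial inequality, the sup norm on an interval of a polynomial of degree at most $N$ is at most twice its maximum modulus on $2N^2+1$ equally spaced points. We call these points the *grid* of the interval.
- **Exponential bounds.** We have $e^x\le1+x+x^2e^{|x|}$. A nonnegative supermartingale started at $1$ ever exceeds $R$ with probability at most $1/R$ (Ville's inequality).
- **Harris' theorem** [13, Chapters 15 and 17]. Suppose that a Markov chain satisfies $\mathbb E_zV(z^+)\le aV(z)+C$ with $a<1$ and $V\ge1$. Suppose also that, on each sublevel set of $V$, its transition laws dominate a common nonzero measure. Then it has a unique invariant law $\pi$, and $\int V\,d\pi<\infty$. The strong law of large numbers holds for $\pi$-integrable functions from every starting point.

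## 3. Main Result

**Assumptions.**

(A1) $\mathcal C=\mathcal H_1$ and $\mathcal Q=\{b\}$.

(A2) $\mathcal F$ is bounded and linear, $\Omega\ne\emptyset$, and $x^0\notin\Omega$.

(C1) The parameters $\rho_k$ are independent and uniform on $(0,2)$.

A closed affine set $\mathcal Q=b+V$ reduces to (A1) on replacing $\mathcal F$ and $b$ by $P_{V^\perp}\mathcal F$ and $P_{V^\perp}b$. This does not change the iterates of (1.2).

**Algorithm 3.1.** Choose $x^0\in\mathcal H_1$. For $k=0,1,\dots$:

*Step 1.* Compute $r^k=\mathcal Fx^k-b$ and $m_k=\|\mathcal F^*r^k\|^2/\|r^k\|^2$.

*Step 2.* Set $\gamma_k=\rho_k/m_k$ and $x^{k+1}=x^k-\gamma_k\mathcal F^*r^k$.

Almost surely no residual vanishes, because $\gamma_k$ has a conditional density. Put $x^*=P_\Omega x^0$ and $e^k=x^k-x^*$. Then $e^k\perp\ker\mathcal F$.

**Lemma 3.1.** *The sequence $\|e^k\|$ is nonincreasing, and $\|r^k\|^2\le m_k\|e^k\|^2$. Almost surely $x^k\to x^*$ strongly. For $x^0=0$ the limit is the minimum-norm solution.*

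*Proof.* Since $\|r^k\|^2=\langle\mathcal F^*r^k,e^k\rangle$, we obtain the stated inequality and
$$\|e^{k+1}\|^2=\|e^k\|^2-\rho_k(2-\rho_k)\|r^k\|^2/m_k.$$
Taking expectations shows that $\sum_k\|r^k\|^2/m_k<\infty$ almost surely. In particular, $r^k\to0$.

We now argue as in [8]. Given $i<j$, choose $l\in[i,j]$ minimizing $\|r^l\|$. Then
$$|\langle e^i-e^l,e^l\rangle|+|\langle e^j-e^l,e^l\rangle|\le\sum_{k\ge i}\gamma_k\|r^k\|^2\to0.$$
As $\|e^k\|$ converges, $(e^k)$ is Cauchy. Its limit lies in $\ker\mathcal F\cap(\ker\mathcal F)^\perp$. ■

Let $\nu_k$ be the spectral measure of $\mathcal F\mathcal F^*$ at $r^k/\|r^k\|$. Let $t_*\le\|\mathcal F\|^2$ be the largest point of the support of $\nu_0$. For $N\ge3$, define
$$\omega_N=\nu_0\big([(1-1/N)t_*,t_*]\big)>0,\qquad\Lambda=\log(N/\omega_N).\tag{3.1}$$
In the proofs we rescale so that $t_*=1$ and $\|e^0\|=1$. Then
$$\|r^k\|^2\le m_k\le1.\tag{3.2}$$

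As in [1, 15], we view the algorithm as a map on measures. For a probability measure $\nu\ne\delta_0$ on $[0,1]$, write
$$a_j=\int t^j\,d\nu,\quad m=a_1,\quad M=a_3^{1/3},\quad Q_j=\int t^j(1-\gamma t)^2\,d\nu.$$
The sequence $(\nu_k)$ is the Markov chain with transition
$$d\nu^+=Q_0^{-1}(1-\gamma t)^2\,d\nu,\qquad\gamma\text{ uniform on }(0,2/m).$$
A superscript $+$ refers to $\nu^+$, and $M_k=M(\nu_k)$.

Put $L_k(t)=\sum_{i<k}\log|1-\gamma_it|$. For $n'<n$ and any interval $I$,
$$\|r^n\|^2\nu_n(I)\le\sup_Ie^{2(L_n-L_{n'})}.\tag{3.3}$$
Apply Lemma 2.1(iii) and the exponential bounds on the grid of a fixed interval $I$. With probability at least $1-CN^4e^{-cN^{1/3}}$, we get
$$\sup_I(L_n-L_{n'})\le\sup_{t\in I}\sum_{k=n'}^{n-1}\phi(t/m_k)+N^{2/3}\qquad(0\le n'<n\le N).\tag{3.4}$$

The next three lemmas concern a single transition. Let $\psi(x)=\min(x^2,x^{1/3})$.

**Lemma 3.2.** *For $j\ge1$ and $s>0$,*
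$$\mathbb P\big(a_j^+<s^2a_{j+2}^{j/(j+2)}\big)\le4s.$$
*Consequently, for $\lambda>0$ and $j\ge3$,*
$$\mathbb E\psi(\lambda/m^+)\le C(\lambda/M)^{1/2},\qquad\mathbb E(a_j^+)^{-\frac5{4j}}\le Ca_{j+2}^{-\frac5{4(j+2)}}.\tag{3.5}$$

*Proof.* Let $R=a_{j+2}^{1/(j+2)}$, $u=\gamma R$ and $u_0=Ra_{j+1}/a_{j+2}\le1$. Then $Q_j\ge R^j(u-u_0)^2$ and $Q_0\le1+u^2$. For $s\le1/2$, the event in question forces $u<3$ and hence $|u-u_0|<4s$. The variable $u$ is uniform on an interval of length $2R/m\ge2$. This proves the tail bound, and integrating it gives (3.5). ■

We study the corrected increment
$$X(t)=\log|1-\gamma t|-\phi(t/m)+\phi(t/m^+).$$
Along the chain, it is the increment of $L_k(t)+\phi(t/m_k)$. Write $I_\lambda=[\lambda,2\lambda]$.

**Lemma 3.3.** *Let $0<\lambda\le1/2$ and $\xi=\lambda/M$. There is a number $g=g(\lambda,\nu)\ge\lambda$, measurable in $\nu$, such that for all $t\in I_\lambda$,*
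$$-Cg-C\xi^{5/4}\le\mathbb EX(t)\le-cg+C\xi^{5/4}.\tag{3.6}$$
*Moreover, $\mathbb EX(t)^2e^{|X(t)|/8}\le Cv$, where $v=v(\lambda,\nu)=\psi(\lambda/m)+\xi^{1/2}$.*

*Proof.* The last claim follows from Lemma 2.1(iii), from (3.5), and from $\phi^2e^{|\phi|/4}\le C\psi$. Note that $\mathbb EX(t)=\mathbb E\phi(t/m^+)$.

If $\nu$ is not a point mass, let $\alpha<\beta$ be the nodes of its two-point Gauss quadrature. With $\sigma^2=a_2-a_1^2$, they satisfy
$$(\alpha+\beta)\sigma^2=a_3-a_1a_2,\qquad\alpha\beta\sigma^2=a_1a_3-a_2^2.\tag{3.7}$$
For a point mass, put $\alpha=m$. The quadrature is exact for cubics, so $m^+\ge\alpha$.

If $\lambda\le\alpha$, then $t/m^+\le2$, and Lemma 2.1(i) gives (3.6) with $g=\lambda\,\mathbb E(1/m^+)$. If $\xi>1/8$, then $|\mathbb EX(t)|\le C\xi^{1/2}$ by (3.5), and we take $g=\lambda$.

It remains to treat $\alpha<\lambda\le M/8$. By (2.1),
$$\mathbb EX(t)=\frac1{2t}\int_0^{2t}W(y)\,dy,\qquad W(y)=\mathbb E\log|1-y/m^+|.$$
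Set
$$B=\frac{a_3}{a_2}\in[M,1],\quad T=\frac{2B}m\ge2,\quad w^2=\frac{a_1a_3}{a_2^2}-1,\quad K=(1+w^2)\Big(\frac T2-1\Big)-2w^2.$$
For $0<y\le4\lambda$, set
$$Y=y/B\le4\xi,\quad Y'=\frac Y{1-Y},\quad h=Y'w^2,\quad d=Y'K-w^2.$$
The variable $x=B\gamma-1$ is uniform on $(-1,T-1)$. Expanding $m^+=Q_1/Q_0$ gives
$$1-\frac y{m^+}=(1-Y)\,\frac{x^2+2hx-d}{x^2+w^2}.\tag{3.8}$$

By (3.7),
$$w^2=\alpha\beta\sigma^2/a_2^2,\qquad K=\sigma^2\big(B(\alpha+\beta)-2\alpha\beta\big)/a_2^2.$$
Since $\alpha\le B/8$, we have $K\ge0$, and $d\ge0$ whenever $y\ge4\alpha/3$. Since $\beta\sigma^2\le a_3$, we also have
$$h/T\le y\alpha m/a_3\le4\xi^2.$$

The roots of the numerator in (3.8) lie within $2h$ of $\pm\sqrt d$. Lemma 2.2(ii) therefore yields
$$W(y)=\log(1-Y)+S+O(\xi^{3/2}),\qquad S=\frac1T\sum_{u=1,\,T-1}\big[J(u,d)-J(u,-w^2)\big].$$
Let $g_*=J(T-1,-w^2)/T$. Since $J\ge0$ and $T-1\ge1$, we have $S\ge-2g_*$. If $d<0$, then $-w^2\le d$ gives $S\le0$. We claim that
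$$S\le-g_*+\tfrac12j_0Y'+C\xi^2\qquad\text{if }d\ge0.\tag{3.9}$$

Put $\zeta=Y'K/(1+w^2)\le Y'(T/2-1)$, so that $d=(1+w^2)\zeta-w^2$. If $\zeta\le1$, then $d\le\zeta$, and Lemma 2.2(i) gives
$$\frac{J(1,d)+J(T-1,d)}T\le\frac{j_0\zeta}{T-1}\le\frac{j_0Y'}2.$$
If $\zeta>1$, use $(1+w^2)/(x^2+w^2)\le x^{-2}$ on $(0,1)$ to get
$$J(1,d)-J(1,-w^2)=\int_0^1\log\Big|1-\frac{(1+w^2)\zeta}{x^2+w^2}\Big|\,dx\le j_0\sqrt\zeta\le\frac{j_0Y'T}2.$$
In this case $1/T<Y'/2$, and so $J(T-1,d)/T\le(Y'+h)/T\le C\xi^2$. This proves (3.9).

As $j_0/2<0.9$, we conclude that
$$-2Y-2g_*-C\xi^{3/2}\le W(y)\le-0.1\,Y-g_*\mathbf 1_{\{y\ge4\alpha/3\}}+C\xi^{3/2}.$$
The indicator equals one on at least a third of $(0,2t)$. Averaging proves (3.6) with $g=g_*+\lambda/B$. ■

Call $\nu$ *balanced* if $1/4<m<3/4$. The quantity $\chi(\nu)=\int t(1-t)^2\,d\nu$ measures how far $\nu$ is from being carried by $\{0,1\}$.

**Lemma 3.4.** *There are absolute constants $\lambda_*,K_*>0$ with the following property. Suppose that $\nu$ is balanced, $\lambda\le\lambda_*$ and $\chi(\nu)\le8\lambda$. Then, with probability at least $c\sqrt\lambda$, both $m^+\le K_*\lambda$ and $\sup_{I_\lambda}X\le-c$.*

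*Proof.* Consider $\gamma=1+u$ with $40\sqrt\lambda\le u\le80\sqrt\lambda\le1/6$. This event has probability at least $5\sqrt\lambda$.

The triangle inequality in $L^2(t\,d\nu)$ gives $|\sqrt{Q_1}-u\sqrt{a_3}|\le3\sqrt\lambda$. Also $1/8\le\sqrt{a_3}\le1$ and $1/64\le(1-\gamma m)^2\le Q_0\le1$. Hence $4\lambda\le m^+\le K_*\lambda$ with $K_*=64\cdot83^2$. Lemma 2.1(i) now gives $X(t)\le C\lambda-c/K_*$ on $I_\lambda$. ■

We turn to the upper part of the spectrum. In the next two lemmas, $N$ exceeds a sufficiently large absolute constant.

**Lemma 3.5.** *For suitable $c,C$, let $\mathcal G_k$ be the event that*
$$\nu_i([3/5,1-x])\le e^{C\Lambda-cix}\,\nu_i([1-1/N,1])\tag{3.10}$$
*for all $i\le k$ and $2/N\le x\le2/5$. Then $\mathbb P(\mathcal G_N)\ge1-N^{-2}$.*

*Proof.* Let $3/5\le t<t'\le1$ with $t'\ge0.99$. Put $\delta=1-t/t'$ and $Z=\log|1-\gamma t|-\log|1-\gamma t'|$.

For every $m\le1$ we have $\mathbb EZ\le-c\delta$. This follows from Lemma 2.1(ii) when $t/m\ge0.7$. Otherwise $\phi(t/m)\le-1.2$, while $\phi(t'/m)\ge-1.02$.

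Also $\mathbb EZ^2e^{|Z|/2}\le C\delta$. Indeed, $|Z|\le C\delta$ when $\gamma t'\ge3$. On the remaining range, the substitution $\gamma t'=1+\delta u$ gives $Z=\log|1-\delta-1/u|$, and the estimate follows by integration.

Thus $\mathbb Ee^{sZ}\le e^{-c\delta}$ for a small absolute $s>0$.

Let $\bar L_k$ be the average of $L_k$ under $\nu_0$ conditioned on $[1-1/N,1]$. By Jensen's inequality,
$$\exp\big(s(L_k(t)-\bar L_k)+ckx\big)$$
is a supermartingale for each $t\in[3/5,1-x]$. Apply Ville's inequality on the grids of these intervals, for $x=2/N,4/N,\dots$. With the stated probability,
$$\sup_{[3/5,1-x]}L_k\le\bar L_k+C\log N-ckx$$
for all $k\le N$ and all admissible $x$. Finally, Jensen's inequality gives $\int_{[1-1/N,1]}e^{2L_k}\,d\nu_0\ge\omega_Ne^{2\bar L_k}$. ■

**Lemma 3.6.** *Let $q_k=\nu_k((3/5,1])$. There is an absolute $p>0$ such that $\mathbb E[q_k^{-p};\mathcal G_k]\le e^{C\Lambda}$ for all $k\le N$. For $C\Lambda\le k\le N$ and $0<\lambda\le1/2$,*
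$$\mathbb E\big[q_k^{-p}+M_k^{-5/4}+\lambda^{-1/2}v(\lambda,\nu_k);\,\mathcal G_k\big]\le C.\tag{3.11}$$

*Proof.* Let $q=\nu((3/5,1])$, and let $\bar t$ be the mean of $\nu$ conditioned on this interval. Then $q/q^+\le e^Z$, where $Z=\log\big(Q_0/(1-\gamma\bar t)^2\big)$.

We have $(1-\gamma m)^2\le Q_0\le1+2\gamma$. Hence $\mathbb Ee^{Z/4}\le C$ always, and $\mathbb Ee^{Z/4}\le1/2$ if $m$ is below an absolute constant $m_*>0$. For $m\ge m_*$ we have $\mathbb Ee^{|Z|/4}\le C$. Moreover, by Jensen's inequality,
$$\mathbb EZ\le\log\Big(\frac{4a_2}{3m^2}-1\Big)-2\phi(\bar t/m),\qquad m^2\le a_2\le\tfrac35m+q.$$

Consider the limiting case $q=0$, $\bar t=1$, and put $u=2/m-1$. The argument of the logarithm is at most $0.4u-0.6\le u^2/15$. On the other hand,
$$\phi(1/m)=\log u-1-\frac{\log u}{u+1}\ge\log u-1.3.$$
So the bound on $\mathbb EZ$ is at most $2.6-\log15<-0.1$. By uniform continuity, there is an absolute $q_*>0$ such that $\mathbb EZ\le-0.05$ whenever $m\ge m_*$, $q\le q_*$ and $\bar t\ge1-q_*$.

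For a small absolute $p\le1/4$, it follows that $\mathbb E(q^+)^{-p}\le Cq^{-p}$ always, and
$$\mathbb E(q^+)^{-p}\le(1-c)q^{-p}+C\qquad\text{if }\bar t\ge1-q_*.$$
On $\mathcal G_k$, the last condition holds at time $k$ once $k\ge C\Lambda$. The events $\mathcal G_k$ are adapted and decreasing, and $q_0\ge\omega_N$. Iteration gives both bounds on $q_k^{-p}$.

Fix an odd integer $j\ge5/(4p)$. Then $a_j^{-5/(4j)}\le Cq^{-p}$. The second inequality in (3.5) lowers the index from $j$ to $3$ in a bounded number of transitions, which bounds the term $M_k^{-5/4}$. The first inequality in (3.5) then bounds the term involving $v$. ■

The middle of the spectrum is governed by the chain on measures of the form $(\delta_0+z^2\delta_1)/(1+z^2)$ with $z>0$. Here $m=z^2/(1+z^2)$, and $z^+$ is the modulus of a uniform variable on $(-z-2/z,\,z)$. We call this the *two-point chain*.

**Lemma 3.7.** *The two-point chain has a unique invariant law $\pi$. It gives positive mass to balanced measures, and*
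$$U(t):=\int\phi(t/m)\,d\pi<0\qquad(0<t<1).$$
*For any compact interval $I\subset(0,1)$ and any starting point, almost surely*
$$\Sigma_I:=\sum_{k\ge0}m_k^{-1}\sup_Ie^{2L_k}<\infty.$$

*Proof.* The function $V(z)=z^{1/2}+2z^{-1/2}$ satisfies $\mathbb EV(z^+)\le\frac23V(z)+4$. For $z$ in a compact subset of $(0,\infty)$, the transition density is bounded below on $(0,1)$. So Harris' theorem applies.

The law $\pi$ has a density $f$. With $\tilde f(z)=zf(z)/(2+2z^2)$, invariance reads
$$f(x)=\int_x^\infty\tilde f(z)\,dz+\int_{\{z+2/z>x\}}\tilde f(z)\,dz.$$
For $x<2\sqrt2$ the second integral is constant. Hence $f(x)=f(0)(1+x^2)^{-1/4}$ there.

For $x>2\sqrt2$, write $x=s+2/s$ with $s<\sqrt2$. Then
$$f(x)\ge2\int_x^\infty\tilde f+\int_0^s\tilde f,\qquad\int_0^s\tilde f\ge\frac{f(0)s^2}{4(1+s^2)}\ge\frac{f(0)}{1+x^2}.$$
Inserting the resulting bound $f(x)\ge f(0)/(1+x^2)$ into the first integral improves it by the factor $3/2$. Thus $h(x)=(1+x^2)f(x)/f(0)$ equals $(1+x^2)^{3/4}$ below $2\sqrt2$ and is at least $3/2$ above.

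Let $t\le1/2$. The function $z\mapsto\phi(t(1+z^{-2}))$ passes from positive to negative at a point $z_0$ with $z_0^2<1/3$. Since $h(z_0)<3/2$, the function $h-h(z_0)$ has the opposite sign. By Lemma 2.2(iii),
$$U(t)=f(0)\int_0^\infty\phi\big(t(1+z^{-2})\big)\,\frac{h(z)-h(z_0)}{1+z^2}\,dz<0.$$
For $1/2<t<1$, Lemma 2.1(ii) gives $U(t)<U(1)=\mathbb E_\pi\log(z^+/z)=0$.

The strong law, Lemma 2.1(i), (3.4) and the Borel–Cantelli lemma give
$$\limsup_k k^{-1}\sup_IL_k\le\max_IU<0.$$
Since $\sup_k\mathbb Ez_k^{-1/2}<\infty$, the sequence $1/m_k$ grows at most polynomially almost surely. Hence $\Sigma_I<\infty$. ■

The next lemma shows that no stationary regime can sustain the middle of the spectrum. The use of growth rates under invariant measures is borrowed from stochastic persistence theory [3].

**Lemma 3.8.** *Let $I\subset(0,1)$ be a compact interval, and let $\Pi$ be an invariant law of the chain $\nu\mapsto\nu^+$. Assume that $\Pi$-almost every $\nu$ is carried by $\{0\}\cup I\cup\{1\}$ and has an atom at $1$. Assume also that $\log m$ is integrable and $\int\phi(1/m)\,d\Pi\ge0$. Then $\Pi=\pi$.*

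*Proof.* Run the chain in stationarity. The event $\{\nu(\{0\})>0\}$ is invariant. On it, $2L_k(1)$ is the change of the stationary sequence $\log(\nu_k(\{1\})/\nu_k(\{0\}))$. So the ergodic limit of $L_k(1)/k$ is zero there.

On the complement, the quantity $\int t^{-1}e^{2L_k}\,d\nu_0$ is multiplied at step $k$ by at most $1-\rho_k(2-\rho_k)\min I$. So the ergodic limit is negative there. Its mean is $\int\phi(1/m)\,d\Pi\ge0$. Hence $\nu(\{0\})>0$ almost surely.

Fix a starting measure with atoms at $0$ and $1$. Write
$$z^2=\nu(\{1\})/\nu(\{0\}),\qquad\eta=\nu(I)/\nu(\{0\}),$$
and let $z_0$ be the initial value of $z$. We show that $\nu_k(I)\to0$ with positive probability.

By Lemma 3.7, there are $R>0$ and a set $A\subset(0,z_0/2)$ of positive length such that the two-point chain started in $A$ has $\mathbb P(\Sigma_I\le R)\ge1/2$.

Steps $\gamma\in(0,2)$ have positive density in every state. Finitely many steps sufficiently close to $2$ make $\eta\le1/(4R)$ while keeping $z>z_0/2$. One further step in $(0,1)$ can place $z$ in $A$ without increasing $\eta$. So such a state is reached with positive probability.

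From this state, run the two-point chain with the same $z$, and couple the two step sizes maximally at each time. As long as they have agreed, the two means differ by at most $\eta\sup_Ie^{2L_k}$. The conditional probability of a first disagreement at time $k$ is therefore at most
$$\Delta_k=\eta\,m_k^{-1}\sup_Ie^{2L_k},$$
computed along the two-point chain. With probability at least $1/2$ we have $\sum_k\Delta_k\le1/4$. The probability of a first disagreement at some $k$ with $\sum_{i\le k}\Delta_i\le1/4$ is at most $1/4$. Thus, with probability at least $1/4$, the steps agree forever and $\nu_k(I)\to0$.

By Poincaré recurrence, a stationary sequence has probability zero of starting with $\nu_0(I)>0$ and satisfying $\nu_k(I)\to0$. Hence $\nu(I)=0$ almost surely, and $\Pi=\pi$ by uniqueness. ■

We can now prove the rate with a fixed probability.

**Proposition 3.1.** *For every $N\ge3$, with probability at least $1/2$,*
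$$\min_{k\le N}\|r^k\|\le C\Lambda^4\|\mathcal F\|\,\|e^0\|/N.$$

*Proof.* We keep the normalization (3.2). By enlarging $C$, we may assume that $N/\Lambda^4$ exceeds any prescribed absolute constant and that $4$ divides $N$. Put $n_i=iN/4$ and
$$\theta=C_0\Lambda^4/N,\qquad\tau=\min\{k:\|r^k\|\le\theta\}.$$
The absolute constant $C_0\ge1$ is chosen last, and no constant in Steps 1–4 depends on it. For $k<\tau$ we have $\|r^k\|\ge1/N$ and $m_k\ge N^{-2}$.

Below, $\lambda$ ranges over the powers of $2$ in $[N^{-2},1/2]$. We write
$$H_\lambda=\Lambda N^{1/2}\lambda^{1/4},\qquad G_k=g(\lambda,\nu_k)+(\lambda/M_k)^{5/4}.$$

*Step 1: a good event.* Fix a dense sequence $(f_i)$ in the unit ball of the continuous functions on the weakly compact space of probability measures on $[0,1]$. By Lemmas 3.5 and 3.6 and Markov's inequality, the event $\mathcal G_N$ and the bounds
$$\sum_{k=n_1}^N(q_k^{-p}+M_k^{-5/4})\le CN,\qquad\sum_{k=n_1}^Nv(\lambda,\nu_k)\le CN\sqrt\lambda\log N\quad\text{for all }\lambda\tag{3.12}$$
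hold together with probability at least $7/8$.

By Lemma 3.3, for $0<s\le1/8$ and $t\in I_\lambda$, the process
$$\exp\sum_{k=n_1}^{n-1}\big(sX_k(t)-s\mathbb E_kX_k(t)-Cs^2v(\lambda,\nu_k)\big)$$
is a supermartingale. Here $\mathbb E_k$ denotes expectation given the first $k$ steps. Take $s=N^{-1/2}\lambda^{-1/4}/8$, and require the process to stay below $N^5$ for all $\lambda$ and all grid points of $I_\lambda$.

Let $\lambda_0\le\lambda_*$ be a small absolute power of $2$, to be fixed in Step 2. Require also (3.4) for $[\lambda_0,3/5]$ and $[3/5,1]$, and
$$\Big|\sum_{k=n'}^{n-1}\big(f_i(\nu_{k+1})-\mathbb E_kf_i(\nu_{k+1})\big)\Big|\le N^{2/3}\qquad(i\le N,\ n'<n\le N).\tag{3.13}$$
By the inequalities of Ville and Azuma, all these requirements hold on an event $\mathcal E$ of probability at least $3/4$. Let $\mathcal E'=\mathcal E\cap\{\tau>N\}$. It suffices to show that $\mathbb P(\mathcal E')\le1/4$.

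*Step 2: the lower spectrum.* Work on $\mathcal E'$, with $n_2\le n\le N$. The sum of $g(\lambda,\nu_k)$ over $n_1\le k<n$ is at least $\lambda N/4$. The corresponding sum of $(\lambda/M_k)^{5/4}$ is at most $C\lambda^{5/4}N$. For $\lambda<\lambda_0$ with $\lambda_0$ small, the first sum therefore absorbs the error term in (3.6).

The corrections $\phi(t/m_k)$ are $O(\log N)$. Step 1 and the grid bound give
$$\sup_{I_\lambda}(L_n-L_{n_1})\le-c\sum_{k=n_1}^{n-1}G_k+CH_\lambda.$$
By (3.3), there is an absolute $C_1$ such that, for $\lambda<\lambda_0$,
$$\nu_n(I_\lambda)\ge N^{-3}\quad\Longrightarrow\quad\sum_{k=n_1}^{n-1}G_k\le C_1H_\lambda.\tag{3.14}$$
Since $G_k\ge\lambda$, the conclusion forces $\lambda\le C(\Lambda^2/N)^{2/3}$.

*Step 3: the middle spectrum.* We claim that there is an absolute $c_1>0$ such that, for $N/\Lambda^4$ large, every path in $\mathcal E'$ has the following properties.

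(a) $\nu_n([\lambda_0,3/5])\le N^{-2}$ for $n_3\le n\le N$.

(b) At least $c_1N$ of the measures $\nu_n$ with $n_3\le n<N$ are balanced.

Suppose not. Then there is a sequence of problems and paths in $\mathcal E'$, with $N/\Lambda^4\to\infty$, along which either (a) fails at some time $n$, or the proportion in (b) tends to zero. Take the time window $[n_2,n)$ in the first case and $[n_3,N)$ in the second. Along a subsequence, the empirical distributions of $\nu_k$ over the window converge to a law $\Pi$. We check the hypotheses of Lemma 3.8.

By Step 2 and (3.10), $\Pi$-almost every $\nu$ is carried by $\{0\}\cup[\lambda_0,3/5]\cup\{1\}$. Within the window, (3.10) gives $\int(t-3/5)_+\,d\nu_k\ge q_k/5$. Hence (3.12) implies $\int\nu(\{1\})^{-p}\,d\Pi<\infty$. It also makes $\log m$ uniformly integrable.

The transition law is weakly continuous on $\{m>0\}$, by dominated convergence in $\rho$. So (3.13) shows that $\Pi$ is invariant.

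At the end of the window, $q\ge N^{-C}$ and the residual has norm at least $1/N$. Apply (3.3), (3.4) and Lemma 2.1(ii) on $[3/5,1]$. They show that the sum of $\phi(1/m_k)$ over the window is at least $-o(N)$. Thus $\int\phi(1/m)\,d\Pi\ge0$.

Lemma 3.8 gives $\Pi=\pi$. This excludes the failure of (b), because the balanced measures form an open set of positive $\pi$-measure. Also, the window averages of $\phi(t/m_k)$ converge to $U(t)<0$ uniformly on $[\lambda_0,3/5]$. By (3.3) and (3.4), $\nu_n([\lambda_0,3/5])\le N^2e^{-cN}$, which excludes the failure of (a).

*Step 4: the time during which a low interval matters.* Fix $\lambda<\lambda_0$ with $\nu_0(I_\lambda)>0$. Call a time $n$ with $n_3\le n<\min(\tau,N)$ *$\lambda$-active* if
$$\nu_n\text{ is balanced},\qquad\chi(\nu_n)\le8\lambda,\qquad\nu_n(I_\lambda)\ge N^{-3}.$$
Let $A_\lambda$ be the number of such times. We bound it by a discrete form of Tanaka's local time argument.

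Let $\sigma$ be the minimum of $\tau$, $N$, and the first $n\ge n_3$ with $\sum_{k=n_3}^nG_k>C_1H_\lambda$. This is a stopping time. By (3.14), every active time on $\mathcal E'$ is at most $\sigma$. Define
$$Z_n=C_2\Lambda+\frac12\log\Big(\|r^n\|^2\int_{I_\lambda}e^{2\phi(t/m_n)}\,d\nu_n(t)\Big).$$
For a large absolute $C_2$, we have $1\le Z_n\le2C_2\Lambda$ at active times.

By Jensen's inequality, $Z_{n+1}\ge Z_n+\bar X_n$. Here $\bar X_n$ is the average of $X_n(t)$ under the probability measure on $I_\lambda$ proportional to $e^{2\phi(t/m_n)}\,d\nu_n$.

Let $\Phi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$, equals $z^2$ on $[0,2C_2\Lambda]$, and is affine afterwards. Then $0\le\Phi'\le C\Lambda$, and
$$\Phi(Z_{n+1})-\Phi(Z_n)-\Phi'(Z_n)\bar X_n\ge0.$$
At an active time, Lemma 3.4 makes the left side at least $c$ with conditional probability at least $c\sqrt\lambda$. The lower bound in (3.6) therefore gives
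$$\mathbb E_n\Phi(Z_{n+1})-\Phi(Z_n)\ge c\sqrt\lambda\,\mathbf 1_{\{n\text{ active}\}}-C\Lambda G_n.$$

Sum over $n_3\le n<\sigma$ and take expectations. The sum of the $G_n$ is at most $C_1H_\lambda$. If $\sigma>n_3$, then
$$Z_\sigma\le C\Lambda+\max_{n<N}\log_+(m_n/m_{n+1}).$$
By Lemma 3.2, this maximum has expectation $O(\log N)$. The terminal term thus has expectation $O(\Lambda^2)$, and we obtain
$$\mathbb E[A_\lambda;\mathcal E']\le1+C\Lambda H_\lambda\lambda^{-1/2}\le C\Lambda^2N^{1/2}\lambda^{-1/4}.\tag{3.15}$$

*Step 5: a long step occurs.* Let $\lambda_1$ be the power of $2$ with $\theta^2/2<K_*\lambda_1\le\theta^2$. We may assume that $N^{-2}\le\lambda_1<\lambda_0$.

Let $A_0$ count the balanced times $n<\min(\tau,N)$ with $\chi(\nu_n)\le8\lambda_1$. At each such time, Lemma 3.4 and (3.2) give $\tau=n+1$ with conditional probability at least $c\theta$. Hence $\mathbb EA_0\le C/\theta$.

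On $\mathcal E'$, consider a balanced time $n\in[n_3,N)$ with $\chi=\chi(\nu_n)>8\lambda_1$. By (a) and (3.10), the interval $[\lambda_0,1]$ contributes at most $C\Lambda^2/N^2\le\lambda_1$ to $\chi$, if $C_0$ is large. The interval $[0,\chi/4]$ contributes at most $\chi/4$. Therefore
$$\nu_n((\chi/4,\lambda_0))\ge\chi/2\ge N^{-2}.$$
So some $I_\lambda$ with $\chi/8\le\lambda<\lambda_0$ has mass at least $N^{-3}$, and $n$ is $\lambda$-active.

Combining (b) with (3.15) gives
$$c_1N\,\mathbb P(\mathcal E')\le\frac C\theta+C\Lambda^2N^{1/2}\sum_{\lambda\ge\lambda_1}\lambda^{-1/4}\le C\Lambda^2\sqrt{N/\theta}=\frac{CN}{\sqrt{C_0}}.$$
For $C_0$ large, $\mathbb P(\mathcal E')\le1/4$. ■

**Theorem 3.1.** *Assume* (A1), (A2) *and* (C1). *Let $N\ge3$, and let $\Lambda$ be given by (3.1). There is an absolute constant $C$ for which Algorithm 3.1 has the following properties.*

(i) *With probability at least $1-1/N$,*
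$$\min_{k\le N}\|\mathcal Fx^k-b\|\le\frac{C\Lambda^5\,\|\mathcal F\|\,\|x^0-x^*\|}N.$$

(ii) *Suppose that $\|\mathcal Fx\|\ge\kappa^{-1/2}\|\mathcal F\|\,\|x\|$ for all $x\perp\ker\mathcal F$. If $0<\varepsilon\le1/2$ and*
$$N\ge C\sqrt\kappa\,\Lambda^4\log(1/\varepsilon),$$
*then $\|x^N-x^*\|\le\varepsilon\|x^0-x^*\|$ with probability at least $1-\varepsilon-1/N$.*

*Proof.* We may assume that $N$ exceeds a large absolute constant. Use (3.10) with $x=2/N$, the first bound in Lemma 3.6, and Markov's inequality. With probability at least $1-1/(2N)$,
$$\nu_k([1-2/N,1])\ge e^{-C\Lambda}\qquad\text{for all }k\le N.\tag{3.16}$$

Split the iterations into blocks of length $n$, where $3\le n\le N/2$. Call a block starting at time $k$ *successful* if (3.16) fails at time $k$, or if
$$\min_{k\le i\le k+n}\|r^i\|\le C\Lambda^4\|\mathcal F\|\,\|e^k\|/n.\tag{3.17}$$
By the Markov property and Proposition 3.1, each block is successful with conditional probability at least $1/2$.

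For (i), use $\ell=\lceil\log_2(2N)\rceil$ blocks of length $\lfloor N/\ell\rfloor$. The probability that none is successful is at most $1/(2N)$. Since $\|e^k\|\le\|e^0\|$, the claim follows.

For (ii), choose $n=\lceil C\sqrt\kappa\,\Lambda^4\rceil$ with $C$ large. Then (3.17) and Lemma 3.1 imply $\|e^{k+n}\|\le\|e^k\|/2$. There are $\ell\ge8\log(1/\varepsilon)$ blocks. By the Azuma–Hoeffding inequality, at least $\ell/4$ of them are successful with probability at least $1-e^{-\ell/8}\ge1-\varepsilon$. On (3.16), the error is then reduced by the factor $2^{-\ell/4}\le\varepsilon$. ■

**Remark 3.1.** If $\mathcal F$ is compact, then $t_*$ is an atom of $\nu_0$, so $\omega_N$ is bounded below. Part (i) then gives the rate $O(N^{-1}\log^5N)$ for every fixed starting point, even when the equation is ill-posed.

## 4. Application and Examples

**Example 4.1 (Randomly relaxed steepest descent).** Let $f(u)=\frac12\langle Au,u\rangle-\langle b,u\rangle$ on $\mathbb R^d$, where $A$ is symmetric positive definite with condition number $\kappa$. The method of Raydan and Svaiter [17] is
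$$u^{k+1}=u^k-\rho_k\frac{\|g^k\|^2}{\langle Ag^k,g^k\rangle}\,g^k,\qquad g^k=\nabla f(u^k),$$
with $\rho_k$ as in (C1). With $\mathcal F=A^{1/2}$ and $x^k=A^{1/2}u^k$, this is Algorithm 3.1, and $\|e^k\|^2=2(f(u^k)-\min f)$.

Let $u^*$ be the minimizer and $v$ a unit eigenvector for the largest eigenvalue. Suppose that
$$\omega:=\frac{\langle u^0-u^*,v\rangle^2}{\|u^0-u^*\|^2}>0.$$
Then $\omega_N\ge\omega$. By Theorem 3.1(ii), the objective gap is reduced by the factor $\varepsilon^2$ after
$$N=O\Big(\sqrt\kappa\,\log\frac1\varepsilon\,\log^4\frac{4\kappa\log(1/\varepsilon)}\omega\Big)$$
iterations, with probability at least $1-\varepsilon-1/N$. If the direction of $u^0-u^*$ is uniformly distributed, then $\omega\ge\eta^2/d$ with probability at least $1-\eta$.

**Example 4.2 (A constant parameter does not suffice).** Fix $\rho\in(0,2)$ and a large $\kappa$. Take $\mathcal F=\operatorname{diag}(\kappa^{-1/2},1)$ and $b=0$, and choose $x^0$ so that $m_0=\rho(1+1/\kappa)/2$.

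If $\rho_k\equiv\rho$, each step multiplies the moduli of both coordinates by $(\kappa-1)/(\kappa+1)$, and $m_k$ never changes. Halving the error thus takes order $\kappa$ steps, although $\omega_N$ is close to $\rho/2$.

**Example 4.3 (The power of $N$ is optimal).** This is a standard construction; compare [14]. On $\mathbb R^{N+1}$, let $(\mathcal Fx)_1=x_1$ and $(\mathcal Fx)_i=x_i-x_{i-1}$ for $i>1$. Take $b=(1,0,\dots,0)$ and $x^0=0$, so that $x^*=(1,\dots,1)$.

Consider any method whose iterates lie in the span of the earlier gradients. Its iterates $x^0,\dots,x^N$ have last coordinate zero. The entries of each residual then sum to $-1$, and so
$$\min_{k\le N}\|\mathcal Fx^k-b\|\ge(N+1)^{-1/2}\ge\frac{\|\mathcal F\|\,\|x^*\|}{2(N+1)}.$$
A top eigenvector of $\mathcal F\mathcal F^*$ has entries $\cos\big((i-\frac12)\frac{(2N+1)\pi}{2N+3}\big)$. Hence $\omega_N\ge cN^{-3}$ and $\Lambda=O(\log N)$. On this example, inertial and conjugate gradient methods can improve the bound of Theorem 3.1(i) by logarithmic factors only.

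## 5. Conclusion

For consistent linear equations, uniform random relaxation gives the self-adaptive CQ algorithm the accelerated rates $1/N$ and $\sqrt\kappa$, up to powers of $\log(N/\omega_N)$. The method remains memoryless, free of operator norms and monotone in the error. Started at zero, it converges strongly to the minimum-norm solution almost surely.

The result does not cover general convex sets $\mathcal C$ and $\mathcal Q$. The constant in Theorem 3.1 is absolute but not explicit, because Step 3 of Proposition 3.1 uses compactness. We have not optimized the logarithmic powers, and we do not know whether the dependence on $\omega_N$ can be removed.
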